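# Performance Limits for Noisy Multi-Measurement Vector Problems with Any Number of Vectors: Decoupling and the MMSE

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-measurement vector (MMV) problems ask for $J$ dependent signals of length $N$, given $M$ noisy linear measurements of each. The signals may be measured by independent matrices (MMV-1) or by one common matrix (MMV-2). Replica analysis predicts the optimal performance when $J$ is fixed. This paper proves a decoupling principle that is uniform in $J$, so $J$ may be proportional to $N$ or far larger. The matrices and the noise are Gaussian, and $M/N$ and the noise variance stay bounded away from zero and infinity. The $N$ super symbols are drawn independently from an arbitrary prior on $\mathbb R^J$ with bounded power per entry. As a source of information about one super symbol, the whole data set lies between two $J$-dimensional Gaussian channels, up to $o(J)$ nats. The two channels minimize the replica potential at slightly perturbed parameters. For sub-Gaussian priors, the minimum mean squared error (MMSE) per entry lies between those of the same two channels, up to $o(1)$.

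The main tool is a conditional central limit theorem whose error per coordinate does not depend on the dimension. We also compare the two settings. Asymptotically, MMV-1 always collects at least as much information as MMV-2, yet its MMSE can be larger by an arbitrary factor.

## I. Introduction

Compressed sensing estimates a structured signal from few linear measurements. In the multi-measurement vector (MMV) problem [2], [3], there are $J$ signals, and their entries at a common location are dependent. The dependence may be a shared support or correlated amplitudes [4]. The index of a signal often represents time or an antenna, so $J$ need not be small. In massive random access, for example, it can exceed the number of measurements per signal [5].

Zhu, Baron, and Krzakala [1] used the replica method to predict the minimum mean squared error (MMSE) for a Bernoulli–Gaussian prior and fixed $J$. They found the same answer for independent matrices (MMV-1) and for a common matrix (MMV-2). They conjectured that their analysis could be made rigorous, and speculated that MMV-1 might have the lower MMSE for dependent amplitudes. Hannak et al. [8] extended the calculation to correlated Bernoulli–Gaussian signals. Behind such predictions is the *decoupling principle* [6], [7], which says that each symbol is effectively seen through its own Gaussian channel.

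For one signal, the replica formulas were proved by Reeves and Pfister [9] and Barbier et al. [10], [11]. Aubin et al. [12] treat a common matrix and a fixed number of signals, under a technical assumption. For spiked matrix models there are results at slowly growing rank [13], [14]. The proofs for several signals rely on concentration of a $J\times J$ overlap matrix between posterior samples. That matrix has rank at most $N$, so for $J\gg N$ it cannot approximate an order parameter of full rank.

We make four contributions. First, we prove the decoupling principle for every prior of bounded power, with an error per signal that does not depend on $J$. Second, we determine the MMSE for sub-Gaussian priors, again uniformly in $J$. For growing $J$, this does not follow from a formula for the mutual information alone. Third, we obtain that formula along the way, and recover the predictions of [1]. Finally, we show that the speculation in [1] is correct for mutual information and false in general for the MMSE. All results assume Gaussian matrices and Gaussian noise.

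The proofs use no overlap matrix. They rest on a conditional central limit theorem in arbitrary dimension, Lemma 2. Its closest antecedents are the scalar arguments of [9], [15]. From [9] we also take the rotation that confines one symbol to one measurement. The lemma draws on Kac's characterization of the Gaussian law [16], projections of score functions [17], and pinning by additional observations [18]. Gaussians with random shifts also arise in stability results for the logarithmic Sobolev inequality [19]. The remaining steps use interpolation [20], the Aizenman–Sims–Starr scheme [21], and a matrix version of Topkis's monotonicity argument [22].

Section II gives the models, and Section III states the results. Section IV proves Lemma 2. Section V compares MMV-1 with MMV-2, and Section VI concludes. The theorems are derived in the Appendix.

**Notations:** Information is measured in nats, and $h$ is differential entropy. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\preceq$ for the positive semidefinite order. For a random vector or matrix $V$,
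$$\|V\|^2=\frac1J\,\mathbb E|V|^2,\qquad \operatorname{mmse}(V|\mathcal G)=\mathbb E\big|V-\mathbb E[V|\mathcal G]\big|^2 .$$

## II. Signal and Measurement Models

**Signal model:** The columns $x^1,\dots,x^J$ of $X\in\mathbb R^{N\times J}$ are the signals. Its rows $x_1,\dots,x_N$ are the *super symbols*. They are independent and identically distributed (i.i.d.) with a law $P$ on $\mathbb R^J$. We write $x$ for one of them.

**Measurement models:** Let $\pi$ be a partition of $\{1,\dots,J\}$, and let $B(j)$ be the block containing $j$. Each block $B$ has its own independent matrix $F^B\in\mathbb R^{M\times N}$ with i.i.d. $\mathcal N(0,1/N)$ entries. We observe
$$y^j=F^{B(j)}x^j+z^j,\qquad j=1,\dots,J,\tag{1}$$
where the noise entries are i.i.d. $\mathcal N(0,\Delta)$. The data $\mathcal D$ consist of all matrices and measurements. The measurement rate is $R=M/N$, and
$$\mathrm{MMSE}=\operatorname{mmse}(x|\mathcal D)/J .$$

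**Definition 1 (MMV-1 and MMV-2).** MMV-1 is the partition into singletons. MMV-2 is the partition with one block.

Throughout, we fix $L\ge1$ and assume
$$\mathbb E|x|^2\le LJ,\qquad 1/L\le R\le L,\qquad 1/L\le\Delta\le L.\tag{2}$$
Constants $C$ depend only on $L$. In particular, they do not depend on $J$, $\pi$, or $P$.

**Definition 2 (Sub-Gaussian prior).** The prior is sub-Gaussian if $\mathbb E\,e^{a\cdot(x-\mathbb Ex)}\le e^{L|a|^2/2}$ for all $a\in\mathbb R^J$.

An example is a centered Gaussian vector with covariance at most $LI$, multiplied entrywise by an independent $0/1$ vector of arbitrary law. This covers common supports, time-varying supports, and correlated amplitudes.

## III. Decoupling for MMV Settings

### A. Gaussian channels and the replica potential

For a $J\times J$ matrix $S\succeq0$, let
$$v(S)=S^{1/2}x+z,\qquad z\sim\mathcal N(0,I).$$
Put $I_P(S)=I(x;v(S))$ and $E_P(S)=\mathbb E\operatorname{Cov}(x|v(S))$. Let $\mathcal S$ be the set of positive definite matrices that are block diagonal with respect to $\pi$. The replica potential on $\mathcal S$ is
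$$\mathcal F(S)=\frac{I_P(S)+\psi(S)}J,\qquad \psi(S)=\frac12\Big[\Delta\operatorname{tr}S-RJ-R\log\det\frac{\Delta S}{R}\Big].\tag{3}$$
We write $\mathcal F^*$ for its minimum, and $[E]_\pi$ for the block diagonal part of a matrix $E$.

**Lemma 1.** *Every minimizer of $\mathcal F$ satisfies*
$$RS^{-1}=\Delta I+[E_P(S)]_\pi.\tag{4}$$
*There is a largest minimizer $S^*(R,\Delta)$. It is nondecreasing in $R$ and nonincreasing in $\Delta$. For each $\Delta$, the minimizer is unique for all but countably many $R$.*

The minimizer jumps at a phase transition, so a uniform statement must allow a small perturbation of the parameters. Define
$$S_\eta=S^*(Re^{\eta},\Delta e^{-\eta}),\qquad \mathcal E_\eta=\operatorname{tr}E_P(S_\eta)/J .$$

An *experiment* is a random variable jointly distributed with $x$. We compare experiments by an information-theoretic analogue of Le Cam's deficiency [23].

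**Definition 3 (Deficiency).** For experiments $\mathcal A$ and $\mathcal B$,
$$d(\mathcal A\to\mathcal B)=\frac1J\inf I(x;\mathcal B\,|\,\mathcal A),$$
where the infimum is over joint laws with the given laws of $(x,\mathcal A)$ and $(x,\mathcal B)$.

Thus $Jd(\mathcal A\to\mathcal B)$ is the extra information about $x$ needed to turn $\mathcal A$ into $\mathcal B$. It is zero if $\mathcal B$ is *degraded* from $\mathcal A$, meaning that it can be simulated from $\mathcal A$. Moreover,
$$d(\mathcal A\to\mathcal C)\le d(\mathcal A\to\mathcal B)+d(\mathcal B\to\mathcal C),\tag{5}$$
$$d(\mathcal B\to\mathcal A)-d(\mathcal A\to\mathcal B)=\big[I(x;\mathcal A)-I(x;\mathcal B)\big]/J.\tag{6}$$
For (5), glue two couplings so that $\mathcal A$ and $\mathcal C$ are independent given $(x,\mathcal B)$. Then $I(x;\mathcal C|\mathcal A,\mathcal B)\le I(x;\mathcal C|\mathcal B)$. Identity (6) is the chain rule. A conditionally independent coupling also gives $d(\mathcal A\to\mathcal B)\le I(x;\mathcal B)/J$.

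### B. The law of a new measurement

In this subsection, $X$ is *any* random $n\times J$ matrix, and $s>0$ satisfies $s\,\mathbb E|X|^2\le LJ$. A *probe* $f=(f^B)_{B\in\pi}$ consists of independent $\mathcal N(0,sI_n)$ vectors. Let $X[f]\in\mathbb R^J$ have entries $f^{B(j)}\cdot x^j$.

A *measurement* is a pair $(f_i,y_i)$ with $y_i=X[f_i]+z_i$, where the probe and the standard Gaussian noise are fresh. Let $\mathcal D_m$ denote the first $m$ measurements. For another fresh probe $f$ and $0<\theta<1$, put
$$U=X[f],\qquad W=\theta U+Z,\qquad \mathcal G=(\mathcal D_m,f),\qquad g=\mathbb E[Z|\mathcal G,W],$$
with $Z$ standard Gaussian. We call $(f,W)$ a *weakened measurement*. It is obtained from a measurement by multiplying by $\theta$ and adding noise of variance $1-\theta^2$. The vector $-g$ is the score of $W$ given $\mathcal G$.

**Lemma 2.** *Let $0<\kappa\le1/2$ and $\theta^2\le1-\kappa$. The following holds for all but at most $2+2\kappa^{-19}$ values of $m$, and we call the others* regular.

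*There are a $\mathcal D_m$-measurable $\Gamma\in\mathcal S$ with $\kappa I\preceq\Gamma\preceq I$, and a function $V$ of $(X,\mathcal G)$, such that $\Theta=V+\kappa\zeta$, with $\zeta$ a fresh standard Gaussian, satisfies:*

1. $I(V;\Theta|\mathcal G)\le C\kappa^4J$.
2. $\|g-\Gamma W-\Theta\|\le C\kappa$.
3. *There is a standard Gaussian $\zeta_0$, independent of $(\mathcal G,\Theta)$, with $\|\Gamma^{1/2}W+\Gamma^{-1/2}\Theta-\zeta_0\|\le C\sqrt\kappa$.*
4. *We have $\mathbb E\operatorname{tr}\Gamma^{-1}\le CJ$, $\ \mathbb E\operatorname{tr}\Gamma\le J\|g\|^2+\kappa J$, and*
$$I(U;W|\mathcal G)\ge-\tfrac12\mathbb E\log\det\Gamma-\kappa J.$$

In words, a new measurement is nearly Gaussian with precision $\Gamma$, apart from a shift that carries little information. Lemma 2 is proved in Section IV.

### C. Decoupling and the MMSE

We return to the model (1), under assumption (2).

**Theorem 1 (Decoupling for MMV).** *For every $N$, $J$, $\pi$, $P$, and $\eta\in(0,1]$,*
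$$d\big(\mathcal D\to v(S_{-\eta})\big)+d\big(v(S_\eta)\to\mathcal D\big)<\varepsilon_N:=C\eta^{-2}N^{-1/80}.$$

Theorem 1 applies to any error metric. For a loss $\ell\ge0$, let $r(\mathcal A,\varepsilon)$ be the infimum of $\mathbb E\,\ell(x,a)$ over decisions $a$ with $I(x;a|\mathcal A)\le\varepsilon J$. This is the best risk with $\varepsilon$ nats of help per signal, and $r(\mathcal A,0)$ is the Bayes risk.

**Corollary 1.** *For every loss and every $\varepsilon\ge0$,*
$$r(v(S_\eta),\varepsilon+\varepsilon_N)\le r(\mathcal D,\varepsilon),\qquad r(\mathcal D,\varepsilon+\varepsilon_N)\le r(v(S_{-\eta}),\varepsilon).$$
*If $0\le\ell\le1$, the Bayes risk of $\mathcal D$ lies between those of $v(S_\eta)$ and $v(S_{-\eta})$, up to $\sqrt{J\varepsilon_N/2}$.*

The first claim follows from the gluing in (5), and the second from Pinsker's inequality. The second claim is useful only when $J$ grows slowly. For squared error we can remove both the help and the restriction on $J$.

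**Theorem 2 (MMSE for MMV).** *For every $\eta\in(0,1]$ there is $N_0(\eta,L)$ such that, for all $N\ge N_0$, all $J$ and $\pi$, and every sub-Gaussian prior,*
$$\mathcal E_\eta-\eta\le\mathrm{MMSE}\le\mathcal E_{-\eta}+\eta .$$

The proof of Theorem 1 also yields the free energy.

**Theorem 3 (Free energy for MMV).** *For every $N$, $J$, $\pi$, and $P$,*
$$\Big|\frac{I(X;\mathcal D)}{NJ}-\mathcal F^*\Big|\le CN^{-1/80}.$$

**Remark 1:** The two sides of Theorems 1 and 2 are close at most operating points. Along a curve $(Re^t,\Delta e^{-t})$ with $|t|\le1$, both $\mathcal E_t$ and $J^{-1}\log\det S_t$ are monotone and bounded. Their changes over $[t-\eta,t+\eta]$ therefore exceed $\sqrt\eta$ only on a set of $t$ of measure at most $C\sqrt\eta$. The change in the log-determinant bounds the deficiency between the two channels, by (10) below. For a fixed sub-Gaussian prior with a unique minimizer, the MMSE converges to $\mathcal E_0$.

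**Remark 2:** For growing $J$, the normalized mutual information does not determine the MMSE. Take MMV-2 with $R<1$, and let all entries of $x$ equal one standard Gaussian variable. Then $I(X;\mathcal D)=O(N\log J)$, which has the same normalized limit as for a constant signal. Yet $\mathrm{MMSE}\ge1-R$. The proof of Theorem 2 uses the sub-Gaussian assumption to exclude errors of large energy and small information.

## IV. Proof of Lemma 2

We use five standard facts. In them, $Z$ is a standard Gaussian independent of $(U,U',\mathcal G)$, and $\mathcal G$ is any conditioning variable.

**(F1)** The function $t\mapsto I(U;\sqrt tU+Z|\mathcal G)$ is concave, with derivative $\frac12\operatorname{mmse}(U|\mathcal G,\sqrt tU+Z)\le J/(2t)$ [24]. In particular, it is at most $\frac t2\operatorname{mmse}(U|\mathcal G)$.

**(F2)** If $b=\|U-U'\|$, then $|h(U+Z|\mathcal G)-h(U'+Z|\mathcal G)|\le J(b+b^2/2)$; compare [26]. To see this, write $U'+Z$ as the sum of $U+\sqrt{1-\lambda}Z_1$ and $U'-U+\sqrt\lambda Z_2$. By (F1),
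$$I(U';U'+Z|\mathcal G)\le I(U;U+Z|\mathcal G)+\frac{J\lambda}{2(1-\lambda)}+\frac{Jb^2}{2\lambda}.$$
Take $\lambda=b/(1+b)$, and then exchange $U$ and $U'$.

**(F3)** Let $W=U+Z$ and $g=\mathbb E[Z|\mathcal G,W]$, and let $\Gamma\succ0$ be $\mathcal G$-measurable. Stam's logarithmic Sobolev inequality [27], applied to $\Gamma^{1/2}W$, gives
$$h(W|\mathcal G)-h(Z)\ge\tfrac12\mathbb E\big[J-\log\det\Gamma-|\Gamma^{-1/2}g|^2\big].$$

**(F4)** Any law $\mu$ on $\mathbb R^J$ can be coupled to a standard Gaussian with mean squared distance at most $2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$ [28].

**(F5)** If $\mathbb E[e^{a\cdot\xi}|\mathcal G]\le e^{K|a|^2/2}$ for all $a$, then $\mathbb E|\mathbb E[\xi|\mathcal G,T]|^2\le2K\,I(\xi;T|\mathcal G)$ for every $T$. This is the Donsker–Varadhan inequality applied to linear functions.

**Regular values:** Put $g_k=\mathbb E[Z|\mathcal D_k,f,W]$ and $\delta=\kappa^{19}$. The sequence $g_k$ is a martingale with $\|g_k\|\le1$. Call $m\ge2$ regular if
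$$\|g_m\|^2-\|g_{m-2}\|^2\le\delta .$$
At most $2+2/\delta$ values are not regular. Fix a regular $m$. Any two of $g_{m-2},g_{m-1},g_m$ are then within $\sqrt\delta$ of each other.

**Step 1: The score is nearly linear in the probe and the noise.** For fixed $(X,\mathcal D_{m-2})$, write $g_{m-2}=G(f,Z)$. Take independent copies $(f',Z')$ and $(f'',Z'')$, and let
$$(f^\pm,Z^\pm)=\big((f',Z')\pm(f'',Z'')\big)/\sqrt2 .$$
The two weakened measurements built from the primed pairs determine those built from the $\pm$ pairs, and conversely.

Condition on $\mathcal D_{m-2}$ and both weakened measurements. A weakened measurement is degraded from a measurement. By regularity, the conditional mean of $Z'$ is therefore within $\sqrt\delta$ of $G(f',Z')$. The same holds for $Z''$ and $Z^+$. Conditional expectation is linear, so
$$\Big\|G(f^+,Z^+)-\frac{G(f',Z')+G(f'',Z'')}{\sqrt2}\Big\|\le(1+\sqrt2)\sqrt\delta .$$

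Let $G=\sum_kG_k$ be the Hermite decomposition in the Gaussian vector $(f,Z)$. The square of the left side equals
$$(3-2\sqrt2)\|G_0\|^2+\sum_{k\ge2}\big(2-2^{(3-k)/2}\big)\|G_k\|^2 .$$
Every coefficient is at least $(\sqrt2-1)^2$. Hence
$$\|G-G_1\|\le6\sqrt\delta,\qquad G_1(f,Z)=AZ+\varphi(f).\tag{7}$$
The matrix $A$ and the linear map $\varphi$ depend on $(X,\mathcal D_{m-2})$, and $\|\varphi(f)\|\le1$.

**Step 2: One more measurement reveals $A$.** Let $\sigma=\sqrt{1-\theta^2}\ge\sqrt\kappa$. With $\omega$ a fresh standard Gaussian, set
$$\widehat A=\sigma^{-1}\,\mathbb E_\omega\big[G(f_{m-1},\theta z_{m-1}+\sigma\omega)\,\omega^T\big].$$
This matrix is $\mathcal D_{m-1}$-measurable. Indeed, $G$ is here the estimator $g_{m-2}$ evaluated at $(f_{m-1},\theta y_{m-1}+\sigma\omega)$. Replacing $G$ by $G_1$ turns $\widehat A$ into $A$. Bessel's inequality and (7) give
$$\big\|A-\mathbb E[A|\mathcal D_{m-1}]\big\|\le\|A-\widehat A\|\le6\sqrt{\delta/\kappa}.$$
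Also, $\mathbb E[A|\mathcal D_{m-1}]=\mathbb E[g_{m-2}Z^T|\mathcal D_{m-1}]$. By Bessel's inequality again, this is within $\sqrt\delta$ of
$$\Gamma_0=\mathbb E[g_{m-1}Z^T|\mathcal D_{m-1}]=\mathbb E[g_{m-1}g_{m-1}^T|\mathcal D_{m-1}].$$

We have $0\preceq\Gamma_0\preceq I$. Changing the sign of $f^B$ and of the entries of $Z$ in block $B$ preserves their law. It changes the sign of exactly the entries of $g_{m-1}$ in that block. Thus $\Gamma_0$ is block diagonal.

Define $V(f)=\varphi(f)-\theta\Gamma_0X[f]$. This map is linear in $f$, its coefficients depend on $(X,\mathcal D_{m-1})$, and $\|V(f)\|\le C$. Since
$$g_k-\Gamma_0W-V(f)=(g_k-g_{m-2})+(G-G_1)+(A-\Gamma_0)Z,$$
and $Z$ is independent of $A-\Gamma_0$, we obtain
$$\|g_k-\Gamma_0W-V(f)\|\le14\kappa^9,\qquad k=m-2,\ m-1,\ m.\tag{8}$$
We take $V=V(f)$ and $\Gamma=(1-\kappa)\Gamma_0+\kappa I$. Part 2 follows from (8).

**Step 3: The shift carries little information.** By (8), the value of $V(\cdot)$ at a probe can be recovered from $\mathcal D_{m-1}$ and a weakened measurement with that probe. We apply this to two nearby probes and subtract.

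Let $W_m=\theta X[f_m]+Z_m$ be the weakened version of the $m$-th measurement. With $\epsilon=\kappa^4$, put
$$f^\circ=\sqrt{1-\epsilon^2}\,f_m+\epsilon f,\qquad W^\circ=\theta X[f^\circ]+Z_m,$$
$$\mathcal H=(\mathcal D_{m-1},f_m,f),\qquad \Xi=\frac{V(f^\circ)}{\epsilon\kappa}+\zeta .$$
Both $f_m$ and $f^\circ$ are probes independent of $(X,\mathcal D_{m-1})$. By (8) with $k=m-1$, and by (F1),
$$h(\Xi|\mathcal H,W^\circ)-h(\zeta)\le\frac{J(14\kappa^9)^2}{2\epsilon^2\kappa^2}=98\kappa^8J .$$

The chain rule gives
$$\begin{aligned}h(\Xi|\mathcal H,W_m)-h(\Xi|\mathcal H,W^\circ)={}&\big[h(W_m|\mathcal H,\Xi)-h(W^\circ|\mathcal H,\Xi)\big]\\&-\big[h(W_m|\mathcal H)-h(W^\circ|\mathcal H)\big].\end{aligned}$$
The noise $Z_m$ is independent of $(X,\mathcal H,\Xi)$, and $\|W_m-W^\circ\|\le C\epsilon$. By (F2), each bracket is at most $C\epsilon J$ in absolute value. Therefore $h(\Xi|\mathcal H,W_m)-h(\zeta)\le C\kappa^4J$.

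By linearity,
$$\Xi=\frac{\Theta}{\kappa}+\frac{\sqrt{1-\epsilon^2}}{\epsilon\kappa}V(f_m).$$
By (8), the last term is within $14\kappa^4$ of a function of $(\mathcal H,W_m)$. Another use of (F2) gives
$$h(\Theta/\kappa\,|\,\mathcal H,W_m)-h(\zeta)\le C\kappa^4J .$$
Replacing $W_m$ by $y_m$ can only lower this entropy, and $(\mathcal H,y_m)=\mathcal G$. This proves part 1.

**Step 4: Gaussian approximation.** Let $T=\Gamma^{1/2}W+\Gamma^{-1/2}\Theta$. Let $\mathcal K$ be the mean divergence of the law of $T$ given $(\mathcal G,\Theta)$ from $\mathcal N(0,I)$. Then
$$\mathcal K=h(Z)-h(W|\mathcal G,\Theta)+\tfrac12\mathbb E\big[|T|^2-J-\log\det\Gamma\big].$$
Use (F3) and the identity $\mathbb E\,g\cdot W=\mathbb E\,Z\cdot W=J$. Completing the square gives
$$\mathcal K\le I(W;\Theta|\mathcal G)+\tfrac12\mathbb E\big|\Gamma^{-1/2}(g-\Gamma W-\Theta)\big|^2+\mathbb E\,g\cdot\Gamma^{-1}\Theta .$$

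The first term is at most $C\kappa^4J$ by part 1. The second is at most $C\kappa J$ by part 2. For the third, Jensen's inequality shows that (F5) applies to $g$ with $K=1$. Thus $\|\mathbb E[g|\mathcal G,\Theta]\|\le C\kappa^2$, while $\|\Gamma^{-1}\Theta\|\le C/\kappa$. So $\mathcal K\le C\kappa J$, and (F4), applied conditionally, proves part 3.

For part 4, note that $\mathbb E[g_{m-1}W^T|\mathcal D_{m-1}]=I$. The matrix Cauchy–Schwarz inequality gives
$$\Gamma^{-1}\preceq\Gamma_0^{-1}\preceq\mathbb E[WW^T|\mathcal D_{m-1}],$$
which proves the first bound. The second follows from $\mathbb E\operatorname{tr}\Gamma_0=J\|g_{m-1}\|^2\le J\|g\|^2$. Finally, orthogonality of martingale increments gives
$$\mathbb E|\Gamma^{-1/2}g|^2\le\mathbb E\operatorname{tr}(\Gamma^{-1}\Gamma_0)+J\delta/\kappa\le J+\kappa J,$$
and (F3) gives the third bound. ∎

## V. Comparison of MMV-1 and MMV-2

### A. Priors for which the settings agree

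**Corollary 2.** *Suppose that $P$ is invariant under changing the sign of any single entry. Then $S^*$, $\mathcal F^*$, and $\mathcal E_\eta$ do not depend on $\pi$.*

*Proof.* For MMV-2, an orthogonal matrix $O$ that preserves $P$ maps minimizers to minimizers through $S\mapsto OSO^T$. It therefore fixes the largest minimizer, which must be diagonal. This matrix is feasible for every $\pi$, so the minimum values agree. Every minimizer for $\pi$ is then a minimizer for MMV-2, so the largest ones agree. ∎

The prior $\rho\,\mathcal N(0,I)+(1-\rho)\delta_0$ of [1] is sub-Gaussian and invariant under all orthogonal matrices. Hence $S^*=\frac{R}{\Delta+E}I$ for a scalar $E$, and (4) gives $\mathcal E_0=E$. On such matrices, $-J\mathcal F-\frac{RJ}2\log(2\pi e\Delta)$ is the free energy of [1, Theorem 1]. Theorems 2 and 3 thus prove the free energy predicted there, and the predicted MMSE wherever the optimizer is unique.

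### B. Dependent amplitudes

Refining $\pi$ shrinks $\mathcal S$ and cannot decrease $\mathcal F^*$. Theorem 3 gives the following.

**Corollary 3.** *Under (2), the value of $I(X;\mathcal D)/(NJ)$ in MMV-1 is at least its value in MMV-2, minus $CN^{-1/80}$.*

The MMSE obeys no such ordering.

**Corollary 4.** *Let $J=2$. For every $\rho\in(0,1)$ and $\nu>0$, there are a jointly sparse prior with sparsity rate $\rho$ and values $R,\Delta>0$ such that, as $N\to\infty$ and $M/N\to R$,*
$$\liminf\mathrm{MMSE}_{\text{MMV-1}}\ge\rho/2,\qquad\limsup\mathrm{MMSE}_{\text{MMV-2}}\le2\rho\nu .$$

*Proof.* Let $x=\alpha\,(\xi,\xi+\beta)$. Here $\alpha$ is Bernoulli($\rho$), $\xi\sim\mathcal N(0,\nu)$, $\beta$ is a uniform sign, and the three are independent.

For MMV-1, let $\tau=\operatorname{tr}S^*$. Even if $(\alpha,\beta)$ is revealed, each entry of $x$ has error $\rho\nu/(1+\nu\tau)$ in the channel $v(S^*)$. So (4) gives $\tau\le2R(1+\nu\tau)/(\rho\nu)$. For $2R<\rho$, this means
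$$\tau\le\frac{2R}{\nu(\rho-2R)}.$$
As $R\to0$, it follows that $\mathcal E_1$ tends to the prior variance $\rho(\nu+\frac12)$, uniformly in $\Delta$. Fix $R$ so small that $\mathcal E_1\ge\rho/2$ for all $\Delta$. Theorem 2 gives the first bound.

For MMV-2, $y^2-y^1=Fu+z^2-z^1$, where $u=(\alpha_l\beta_l)_l\in\{0,\pm1\}^N$. Let $\widehat u$ be the least squares estimate in $\{0,\pm1\}^N$, and put $p=\rho\nu/8$. A candidate $u'$ beats $u$ with probability at most $\mathbb E\exp(-|F(u-u')|^2/(16\Delta))$. Hence $\widehat u$ is wrong in at least $pN$ places with probability at most
$$3^N\big(1+p/(8\Delta)\big)^{-M/2}.$$
This tends to zero if $\Delta$ is small enough. The estimate $(0,\widehat u)$ then has error per entry at most $(3\rho\nu+8p)/2+o(1)=2\rho\nu+o(1)$. ∎

A common matrix lets the receiver cancel a shared component before decoding. The opposite ordering also occurs. For $x=(\xi,\xi)$ with $\xi$ standard Gaussian and $R=3/4$, MMV-2 has MMSE at least $1/4$. MMV-1 is then an overdetermined system, whose MMSE vanishes with $\Delta$.

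## VI. Conclusion

For Gaussian matrices and Gaussian noise, an MMV problem decouples into $J$-dimensional Gaussian channels, up to a vanishing amount of information per signal and a small perturbation of the parameters. No relation between $J$ and $N$ is needed. For sub-Gaussian priors, the same channels determine the MMSE. Independent matrices are asymptotically best for mutual information among the designs considered, but they can be much worse for estimation.

The exponent $1/80$ was not optimized. We do not know whether the sub-Gaussian assumption in Theorem 2 can be replaced by a bound on the covariance. The results concern optimal estimators and make no claim about efficient algorithms.

## Appendix

### A. Proof of Lemma 1

The potential is continuous, and tends to infinity as $S$ becomes singular or unbounded. So the set of minimizers is nonempty and compact. The identity $\nabla I_P(S)=\frac12E_P(S)$ [25] gives (4).

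Independent Gaussian observations of $x$ add their precisions. Conditioning on one of them reduces the information in another. Hence
$$I_P(S+A+B)+I_P(S)\le I_P(S+A)+I_P(S+B),\qquad A,B\succeq0.\tag{9}$$
Since $E_P(S)\preceq S^{-1}$, we also have
$$I_P(S_2)-I_P(S_1)\le\frac12\log\frac{\det S_2}{\det S_1},\qquad S_2\succeq S_1\succ0.\tag{10}$$

For $S,S'\in\mathcal S$, let $Q=S'^{-1/2}SS'^{-1/2}$ and define
$$S_\vee=S'^{1/2}\max(Q,1)S'^{1/2},\qquad S_\wedge=S'^{1/2}\min(Q,1)S'^{1/2},$$
where the maximum and minimum act on eigenvalues. These matrices lie in $\mathcal S$. They satisfy
$$S_\wedge\preceq S,S'\preceq S_\vee,\qquad S_\wedge+S_\vee=S+S',\qquad\det S_\wedge\det S_\vee=\det S\det S'.$$
Let $\mathcal F'$ be the potential for $R'\ge R$ and $\Delta'\le\Delta$. These relations and (9) give
$$\mathcal F(S_\wedge)+\mathcal F'(S_\vee)+\frac{R'-R}{2J}\log\frac{\det S_\vee}{\det S'}\le\mathcal F(S)+\mathcal F'(S').\tag{11}$$

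If $S$ minimizes $\mathcal F$ and $S'$ minimizes $\mathcal F'$, then $S_\vee$ minimizes $\mathcal F'$. With equal parameters, this shows that a minimizer of maximal trace is the largest. With unequal parameters, it gives monotonicity. If $R'>R$, then (11) forces $S_\vee=S'$, so $S\preceq S'$. The intervals spanned by the traces of minimizers at different rates therefore have disjoint interiors. Only countably many are nondegenerate, which proves the uniqueness claim. ∎

For $R'>R$ and arbitrary $S,S'\in\mathcal S$, we have $d(v(S')\to v(S))\le[I_P(S_\vee)-I_P(S')]/J$. So (10) and (11) also give
$$d\big(v(S')\to v(S)\big)\le\frac{[\mathcal F(S)-\min\mathcal F]+[\mathcal F'(S')-\min\mathcal F']}{R'-R}.\tag{12}$$

### B. Upper bound on the information

From now on we rescale $x$ so that $\Delta=1$. This changes only $L$. In Appendices B–D, $R$ is any real number satisfying (2).

Let $H(n,m,s)=I(X;\mathcal D_m)$ in the setting of Section III-B, where $X$ has $n$ i.i.d. rows with law $P$. Let $\overline H(n,\lambda,s)$ be its average over $m\sim\mathrm{Poisson}(\lambda)$. Put
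$$\Phi_n=\overline H(n,Rn,1/n).$$

Fix $S\in\mathcal S$. For $t\in[0,1]$, observe a $\mathrm{Poisson}(tRN)$ number of measurements with $s=1/N$. Also observe every super symbol through an independent copy of $v((1-t)S)$. The mutual information with $X$ is $NI_P(S)$ at $t=0$ and $\Phi_N$ at $t=1$.

Let $E$ be the mean error covariance of a super symbol at time $t$. The error in predicting $X[f]$ for a new probe has covariance $[E]_\pi$. Since Gaussians maximize entropy, a new measurement adds at most $\frac12\log\det(I+[E]_\pi)$ nats on average. The derivative of the information in $t$ is therefore at most
$$\frac N2\Big[R\log\det(I+[E]_\pi)-\operatorname{tr}(SE)\Big]\le N\psi(S).$$
The last step applies $\log\det K\le\operatorname{tr}K-J$ to $K=S^{1/2}(I+[E]_\pi)S^{1/2}/R$. Integrating and minimizing over $S$ gives
$$\Phi_N\le NJ\mathcal F^*.\tag{13}$$

### C. Adding one super symbol

Let $\mathcal D_{n,m}$ be the data of (1) with $n+1$ super symbols and $m+1$ measurements per signal. Let $x$ be the last super symbol and $X$ the other $n$. Put $s=1/(n+1)$.

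For each block $B$, let $q^B$ be the last column of $F^B$. Rotate the measurements of that block so that $q^B$ points along the last coordinate. The other columns and the noise remain i.i.d. Gaussian and independent of $q=(q^B)_B$. Thus $\mathcal D_{n,m}$ is equivalent to
$$(\mathcal G,\ q,\ \Lambda x+U+z),\qquad\Lambda=\operatorname{diag}\big(|q^{B(j)}|\big)_{j\le J},\tag{14}$$
where $\mathcal G=(\mathcal D_m,f)$ and $U=X[f]$ are as in Section III-B. Weakening the last measurement gives the degraded experiment
$$\mathcal A=(\mathcal G,q,Y),\qquad Y=\theta\Lambda x+W.\tag{15}$$

Take $\kappa=n^{-1/40}$ and $\theta^2=1-\kappa$. Call $(n,m)$ *good* if $\kappa\le1/2$, $m$ is regular, and $|m-Rn|\le n^{3/4}$. Fix a good pair. Take $\Gamma,\Theta,\zeta_0$ from Lemma 2, independent of $(x,q)$, and define
$$v=(R\Gamma)^{1/2}x+\zeta_0,\qquad\mathcal V=(\Gamma,v).$$
This is a Gaussian channel whose random precision is independent of $x$.

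Each $|q^B|^2$ is $s$ times a $\chi^2_{m+1}$ variable. Hence $\|(\sqrt R\,I-\theta\Lambda)x\|\le C\sqrt\kappa$. Part 3 of Lemma 2 then gives
$$\|v-\Gamma^{1/2}Y-\Gamma^{-1/2}\Theta\|\le C\sqrt\kappa .$$
Let $v'$ be $v$ plus fresh Gaussian noise of variance $\sqrt\kappa$. By part 1 and (F1),
$$I(x;v'|\mathcal A)\le I(x;\Theta|\mathcal A)+I(v;v'|\mathcal A,\Theta)\le C\kappa^4J+C\sqrt\kappa J .$$
By (10), $d((\Gamma,v')\to\mathcal V)\le\sqrt\kappa/2$. So (5) gives
$$d(\mathcal D_{n,m}\to\mathcal V)\le C\sqrt\kappa.\tag{16}$$

Next define
$$a_m=I(U;U+z|\mathcal G),\qquad c_m=\operatorname{mmse}(U|\mathcal G,U+z).$$
For all $m$, these satisfy $0\le a_m\le CJ$ and $0\le c_m\le J$. We have $a_m\ge I(U;W|\mathcal G)$ and
$$\theta^2c_m\le\theta^2\operatorname{mmse}(U|\mathcal G,W)=J(1-\|g\|^2).$$
Part 4 of Lemma 2 therefore gives
$$Ra_m-\tfrac R2c_m\ge\mathbb E\,\psi(R\Gamma)-C\kappa J.\tag{17}$$

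Collect three nonnegative errors in
$$\gamma_{n,m}=d(\mathcal D_{n,m}\to\mathcal V)+d(\mathcal V\to\mathcal D_{n,m})+\big[\mathbb E\mathcal F(R\Gamma)-\mathcal F^*\big],$$
and put $\gamma_{n,m}=0$ for pairs that are not good. Since $I(x;\mathcal V)=\mathbb EI_P(R\Gamma)$, relations (6), (16), and (17) show that every good pair satisfies
$$I(x;\mathcal D_{n,m})+Ra_m-\tfrac R2c_m\ge J\big(\mathcal F^*+\gamma_{n,m}-Cn^{-1/80}\big).\tag{18}$$

### D. Proof of Theorem 3

Keep $s=1/(n+1)$ and put $\lambda=R(n+1)$. Then
$$\begin{aligned}\Phi_{n+1}-\Phi_n={}&\big[\overline H(n+1,\lambda,s)-\overline H(n,\lambda,s)\big]\\&+\big[\overline H(n,\lambda,s)-\overline H(n,Rn,s)\big]\\&-\big[\overline H(n,Rn,1/n)-\overline H(n,Rn,s)\big].\end{aligned}$$
Let $\mathbb E_m$ average over $m\sim\mathrm{Poisson}(Rn)$. Changing this mean by at most $R$, or shifting $m$ by one, changes the law by at most $C/\sqrt n$ in total variation. We bound the three brackets in turn.

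- The chain rule gives $H(n+1,m+1,s)-H(n,m+1,s)=I(x;\mathcal D_{n,m})$. This is nonnegative, and at most $CJ$ for good pairs. So the first bracket is at least $\mathbb E_m[I(x;\mathcal D_{n,m})\mathbf 1_{\rm good}]-CJ/\sqrt n$.
- We have $H(n,m+1,s)-H(n,m,s)=a_m$. Differentiating in the Poisson mean shows that the second bracket is at least $R\,\mathbb E_ma_m-CJ/\sqrt n$.
- By (F1), $H$ is concave in $s$, and $s\,\partial_sH(n,m,s)=mc_{m-1}/2$. Since $1/n-s=s/n$, the third bracket is at most $\frac R2\mathbb E_mc_m$.

Each Poisson probability is at most $C/\sqrt n$. Lemma 2 and Chebyshev's inequality show that $(n,m)$ fails to be good with probability at most $C\kappa^{-19}n^{-1/2}=Cn^{-1/40}$. Also, $0\le\mathcal F^*\le\mathcal F(RI)\le C$. Hence (18) gives
$$\Phi_{n+1}-\Phi_n\ge J\big(\mathcal F^*+\mathbb E_m\gamma_{n,m}-Cn^{-1/80}\big).$$
Sum over $n<N$ and compare with (13). For every $N$, we obtain
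$$\Big|\frac{\Phi_N}{NJ}-\mathcal F^*\Big|\le CN^{-1/80},\qquad\sum_{n<N}\mathbb E_m\gamma_{n,m}\le CN^{79/80}.\tag{19}$$
For $R=M/N$, replacing the Poisson number of measurements by $M$ changes the information by at most $CJ\sqrt M$. This proves Theorem 3. ∎

### E. Proof of Theorem 1

Both deficiencies are at most $C$. So we may assume that $N$ is large and $\eta\ge N^{-1/160}$.

A system (1) with more super symbols and fewer measurements is a degraded experiment. To simulate it, discard measurements, scale the matrices and observations down, and add noise. Then add the contributions of new super symbols with fresh columns.

**First deficiency:** Apply (19) with the rate $R_1=Re^{-\eta/2}$ and with $2N$ in place of $N$. Consider $N\le n\le(1+\eta/8)N$. For each such $n$, good pairs have probability at least $1/2$. So some good pair in this range satisfies
$$\gamma_{n,m}\le CN^{-1/80}/\eta .$$
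For this pair, $m+1\le R_1n+n^{3/4}+1\le M$. Thus $\mathcal D_{n,m}$ is degraded from $\mathcal D$, and $d(\mathcal D\to\mathcal V)\le\gamma_{n,m}$.

Now apply (12), conditionally on $\Gamma$, to the rates $Re^{-\eta}<R_1$. Take $S=S^*(Re^{-\eta},1)$ and $S'=R_1\Gamma$. This gives $d(\mathcal V\to v(S))\le C\gamma_{n,m}/\eta$. Since $S\succeq S_{-\eta}$, the triangle inequality yields
$$d(\mathcal D\to v(S_{-\eta}))\le C\eta^{-2}N^{-1/80}.$$

**Second deficiency:** Use the rate $R_2=Re^{\eta/2}$ and the range $(1-\eta/8)N\le n<N$. We again find a good pair with $\gamma_{n,m}\le CN^{-1/80}/\eta$. This time $m+1\ge M$, so $\mathcal D$ is degraded from $\mathcal D_{n,m}$, and $d(\mathcal V\to\mathcal D)\le\gamma_{n,m}$.

Apply (12) to the rates $R_2<Re^\eta$, with $S=R_2\Gamma$ and $S'=S^*(Re^\eta,1)\preceq S_\eta$. This gives $d(v(S_\eta)\to\mathcal V)\le C\gamma_{n,m}/\eta$, and (5) completes the proof. ∎

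### F. Proof of Theorem 2

We may assume $\mathbb Ex=0$. Fix $\eta$. Below, $o(1)$ denotes a quantity that tends to zero at a rate depending only on $\eta$ and $L$.

For any $\xi,\mathcal A,\mathcal B$ and fresh standard Gaussian noise $\omega$, the chain rule and (F1) give
$$I(\xi;\sqrt t\,\xi+\omega\,|\,\mathcal A)\le I(\xi;\mathcal B|\mathcal A)+\tfrac t2\operatorname{mmse}(\xi|\mathcal A,\mathcal B).\tag{20}$$

**Lower bound:** Let $S=S_\eta$, which minimizes the potential at $(R',\Delta')=(Re^\eta,e^{-\eta})$. Since $\operatorname{Cov}(x)\preceq LI$, equation (4) gives $S^{-1}\preceq CI$. Minimality and (4) imply
$$I_P(S+tI)-I_P(S)\ge\frac{R'}2\log\det(I+tS^{-1})-\frac{\Delta'tJ}2\ge\frac{tJ}2\mathcal E_\eta-Ct^2J .$$
Apply (20) with $\xi=x$, $\mathcal A=v(S)$, and $\mathcal B=\mathcal D$, coupled as in Theorem 1. We obtain
$$\mathrm{MMSE}\ge\mathcal E_\eta-Ct-2\varepsilon_N/t .$$
Take $t=\sqrt{\varepsilon_N}$.

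**Upper bound:** We use the experiment $\mathcal A$ of (15), with $n=N-1$, $\kappa=N^{-1/40}$, and
$$M'\le m<M,\qquad e^{-\eta/2}\le\theta^2\le e^{-\eta/4},\qquad M'=\lceil Me^{-\eta/2}\rceil .$$
It is degraded from $\mathcal D$. In turn, the system with $M'$ measurements and noise variance $e^{\eta/2}$ is degraded from $\mathcal A$. Apply Theorem 1 to that system, with $\eta/2$ in place of $\eta$. By Lemma 1 and (5), there is a copy $v$ of $v(S_{-\eta})$ with
$$I(x;v|\mathcal A)\le\varepsilon J,\qquad\varepsilon=C\eta^{-2}N^{-1/80}.$$
We draw $v$ from $(x,\mathcal A)$ using independent randomness. Write $\partial\xi=\mathbb E[\xi|\mathcal A,v]-\mathbb E[\xi|\mathcal A]$. Then
$$\mathrm{MMSE}\le\operatorname{mmse}(x|\mathcal A)/J\le\mathcal E_{-\eta}+\|\partial x\|^2.\tag{21}$$
It remains to choose $(m,\theta)$ so that $\|\partial x\|=o(1)$.

*Choice of parameters.* Put $U'=\Lambda x+U$ and
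$$e_m(u)=\operatorname{mmse}(U'|\mathcal G,q,\sqrt u\,U'+Z)/J .$$
This function is nonincreasing and bounded by $C$. For $t=\sqrt\varepsilon$, the average of $e_m(\theta^2)-e_m(\theta^2+t)$ over the allowed $\theta^2$ is thus at most $Ct/\eta$. For each $\theta$, all but an $o(1)$ fraction of the allowed $m$ are regular. We can therefore fix $\theta$ and a regular $m$ for which this difference is $o(1)$.

*The score changes little.* By (F1),
$$I(U';\sqrt t\,U'+\omega|\mathcal A)\ge\tfrac{tJ}2e_m(\theta^2+t).$$
Also, $I(U';v|\mathcal A)\le I(x;v|\mathcal A)$. Hence (20) gives
$$\|\partial U'\|^2\le e_m(\theta^2)-e_m(\theta^2+t)+2\varepsilon/t=o(1).$$
Now $g=\mathbb E[Z|\mathcal A,x]=\mathbb E[Z|\mathcal A,x,v]$, so $\partial g=\partial Z=-\theta\,\partial U'$. Thus $\|\partial g\|=o(1)$.

*The shift can be decoded.* Put $R_0=(m+1)/N$ and $\xi=g+\theta\sqrt{R_0}\,\Gamma x$. We have $\|(\Lambda-\sqrt{R_0}\,I)x\|\le CN^{-1/4}$. Part 2 of Lemma 2 gives
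$$\|\xi-\Gamma Y-\Theta\|\le C\kappa.\tag{22}$$
Given $\mathcal G$, the vectors $g$ and $x$ are independent, centered, and sub-Gaussian. So (F5) applies to $\xi$ with $K\le C$.

Let $V'$ be a fresh sample from the law of $V$ given $\mathcal A$, and let $\Theta'=V'+\kappa\zeta'$ with fresh noise. Then $\Theta$ and $\Theta'$ are i.i.d. given $\mathcal A$. By part 1,
$$I(\xi;\Theta,\Theta'|\mathcal G)\le I(V,V';\Theta,\Theta'|\mathcal G)\le C\kappa^4J .$$
Hence $\|\mathbb E[\xi|\mathcal G,\Theta,\Theta']\|\le C\kappa^2$.

Let $\mu^2=\operatorname{mmse}(\Theta|\mathcal A)/J$. Then $\|\Theta-\Theta'\|=\sqrt2\,\mu$, and $\Theta-\Theta'$ is orthogonal to $\Gamma Y$. By (22),
$$\mu^2=\frac1J\mathbb E\,(\Theta-\Theta')\cdot\Theta\le\frac1J\mathbb E\,(\Theta-\Theta')\cdot\xi+C\kappa\mu\le C\kappa\mu .$$
Therefore $\|\partial\Theta\|\le\mu\le C\kappa$.

*Conclusion.* The operator $\partial$ is a contraction, it annihilates $\Gamma Y$, and it commutes with $\Gamma$. Applying it in (22) gives $\|\Gamma\partial x\|=o(1)$. Since $x$ is independent of $\Gamma$, part 4 of Lemma 2 gives
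$$\|\Gamma^{-1/2}\partial x\|^2\le\|\Gamma^{-1/2}x\|^2\le\frac LJ\,\mathbb E\operatorname{tr}\Gamma^{-1}\le C .$$
Hölder's inequality in an eigenbasis of $\Gamma$ now yields
$$\|\partial x\|^2\le\|\Gamma\partial x\|^{2/3}\,\|\Gamma^{-1/2}\partial x\|^{4/3}=o(1).$$
Together with (21), this proves Theorem 2. ∎
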